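# Finite-sample optimality of linear discriminant analysis with Wishart scatter matrices: determinant versus trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the scatter matrices are known, one set of generalized eigenvectors solves every isotonic spectral formulation of linear discriminant analysis. We show that the formulations behave differently when both matrices are estimated from independent Wishart observations, as in the Gaussian random-effects model. For the determinant formulation, the sample eigenvector solution is uniformly best among affine equivariant rules, at every sample size for which it is defined. This holds in the stochastic order against nonrandomized rules, and for the expected logarithm against randomized ones. For the trace and the Schatten norms of finite order, it fails whenever at least two, but not all, of the available discriminants are kept. We also prove that the ridge-regularized solution is admissible among all rules for the expected log-determinant.

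*Keywords:* Linear discriminant analysis; Isotonic spectral functions; Generalized eigenvectors; Equivariant rules; Stochastic order; Admissibility

## 1. Introduction

### 1.1. From the sample to the population

Fisher [7] computed his discriminant function from one hundred flowers. It maximizes a separation ratio on those flowers, but its usefulness depends on the separation that it achieves in the populations from which they came. The same distinction arises when data in $\mathbb R^d$ are reduced to $p$ dimensions by linear discriminant analysis (LDA).

Given between-class and within-class matrices $\mathbf B,\mathbf W\succ\mathbf 0$, the two common formulations choose a rank-$p$ matrix $\mathbf V\in\mathbb R^{d\times p}$ to maximize

$$\textbf{(LDA-T)}\qquad f_T=\operatorname{Tr}\big((\mathbf V^T\mathbf W\mathbf V)^{-1}\mathbf V^T\mathbf B\mathbf V\big),$$

$$\textbf{(LDA-D)}\qquad f_D=\det\big((\mathbf V^T\mathbf W\mathbf V)^{-1}\mathbf V^T\mathbf B\mathbf V\big).$$

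Beck and Sharon [4] observed that there is no agreement on the right multi-dimensional criterion. They proved that the $p$ leading generalized eigenvectors of $(\mathbf B,\mathbf W)$ maximize every *isotonic spectral* criterion, meaning every continuous, coordinatewise nondecreasing function of the eigenvalues of the matrix above.

In practice the eigenvectors are computed from estimates of $\mathbf B$ and $\mathbf W$. We ask whether they remain the best choice when the criterion is evaluated at the true matrices, and whether the answer is again the same for all criteria.

### 1.2. The sampling model

Throughout the paper, $1\le p<d$, and we observe two independent Wishart matrices

$$\widehat{\mathbf B}\sim\mathcal W_d(r,\mathbf B),\qquad \widehat{\mathbf W}\sim\mathcal W_d(n,\mathbf W),\tag{1.1}$$

where $\mathbf B,\mathbf W\succ\mathbf 0$ are both unknown. Here $\mathcal W_d(r,\mathbf B)$ is the law of a sum of $r$ independent terms $\mathbf z\mathbf z^T$ with $\mathbf z\sim N(\mathbf 0,\mathbf B)$. We allow $r<d$.

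This is the exact law of the scatter matrices in the balanced Gaussian random-effects model, which underlies probabilistic LDA [9]. In that model, $c$ class means are drawn from a normal law with covariance $\boldsymbol\Sigma$, and $m$ normal samples with covariance $\mathbf W$ are drawn around each. Then (1.1) holds with

$$r=c-1,\qquad n=c(m-1),\qquad \mathbf B=\mathbf W+m\boldsymbol\Sigma.$$

The quantity $\frac12\log f_D$ is the mutual information between the mean of a new class and the projected average of its $m$ samples. Model (1.1) also describes two Gaussian populations that are to be separated by their covariances.

A *rule* $\delta$ is a measurable, possibly randomized, choice of a $p$-dimensional subspace based on $(\widehat{\mathbf B},\widehat{\mathbf W})$. It is *equivariant* if it does not depend on the coordinates in which the data are recorded:

$$\delta(\mathbf A\widehat{\mathbf B}\mathbf A^T,\mathbf A\widehat{\mathbf W}\mathbf A^T)=\mathbf A^{-T}\delta(\widehat{\mathbf B},\widehat{\mathbf W})\quad\text{for every invertible }\mathbf A.$$

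For randomized rules this is an equality in law. When $n\ge d$ and $r\ge p$, the span of the $p$ leading generalized eigenvectors of $(\widehat{\mathbf B},\widehat{\mathbf W})$ is almost surely well defined. We call this equivariant rule the *sample solution* and denote it by $\widehat{\mathcal V}$.

### 1.3. Contributions

Optimality results for discriminant subspaces, such as [4,6], typically take the population parameters as known. For estimated principal and canonical subspaces, [5,12,16] give non-asymptotic risk bounds up to constant factors. The closest exact result that we know is due to Anderson, Stein and Zaman [2]. They show that the first principal component is best invariant and admissible when the means lie on a line and the noise covariance is a multiple of the identity. Our question is also a subspace analogue of the selection problem of Bahadur and Goodman [3]. In those two works the symmetry groups are compact. Here the within-class covariance is completely unknown, the group consists of all invertible matrices, and $p$ and the spectrum are arbitrary.

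- **Contribution 1.** In model (1.1) with $n\ge d$ and $r\ge p$, the sample solution is uniformly best for (LDA-D) among equivariant rules (Theorem 3.2). At every $(\mathbf B,\mathbf W)$, it makes $f_D$ stochastically largest among nonrandomized equivariant rules, and it maximizes $\mathbb E\log f_D$ among all equivariant rules. This follows from a stronger statement about the spectrum left in the discarded variables.

- **Contribution 2.** We also compare with arbitrary rules, which include the trace ratio method and shrinkage methods. For all sample sizes, ridge-regularized LDA is Bayes for a broad family of priors and is admissible for $\mathbb E\log f_D$ (Theorem 3.3). If $n\ge d$, $r\ge p$ and $n+r\ge2d$, the sample solution itself is admissible for the probability that a given root of the discarded spectrum lies below a given level $\omega>1$ (Theorem 3.4).

- **Contribution 3.** The analogue of Contribution 1 is false for (LDA-T), and for every Schatten norm of finite order, whenever $n\ge d$ and $2\le p<\min\{d,r\}$ (Theorem 4.1). Thus, among the criteria in [4, Example 2.2], only the determinant has this finite-sample optimality in general.

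### 1.4. Preliminaries on roots and stochastic order

The *roots* of a matrix pair are its generalized eigenvalues, in nonincreasing order. We denote the roots of $(\mathbf B,\mathbf W)$ by $\gamma_1,\dots,\gamma_d$ and put $\boldsymbol\Gamma=\operatorname{diag}(\gamma_k)$ and $q=d-p$.

Let $\mathcal V$ be a $p$-dimensional subspace, and let the columns of $\mathbf V$ and $\mathbf H$ be bases of $\mathcal V$ and $\mathcal V^\perp$.

- The *retained roots* $\boldsymbol\theta(\mathcal V)\in\mathbb R^p$ are the roots of $(\mathbf V^T\mathbf B\mathbf V,\mathbf V^T\mathbf W\mathbf V)$.
- The *residual roots* $\boldsymbol\rho(\mathcal V)\in\mathbb R^q$ are the roots of $(\mathbf H^T\mathbf W^{-1}\mathbf H,\mathbf H^T\mathbf B^{-1}\mathbf H)$.

If $\mathbf x\sim N(\mathbf 0,\mathbf W)$, its covariance given $\mathbf V^T\mathbf x$ is $\mathbf H(\mathbf H^T\mathbf W^{-1}\mathbf H)^{-1}\mathbf H^T$, and likewise for $\mathbf B$. The residual roots therefore measure the separation that remains after conditioning on the retained features, and we want them to be small. Okamoto and Kanazawa [14] used residual spectra in this way for population principal components.

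For orthonormal bases, the Schur complement formula gives $\det(\mathbf V^T\mathbf B\mathbf V)=\det\mathbf B\cdot\det(\mathbf H^T\mathbf B^{-1}\mathbf H)$. Hence

$$f_D(\mathcal V)=\prod_{i=1}^p\theta_i(\mathcal V)=\frac{\gamma_1\cdots\gamma_d}{\rho_1(\mathcal V)\cdots\rho_q(\mathcal V)}.\tag{1.2}$$

For random vectors, $\mathbf x\le_{\rm st}\mathbf y$ means that $\mathbb E\varphi(\mathbf x)\le\mathbb E\varphi(\mathbf y)$ for every bounded isotonic Borel function $\varphi$. It suffices to check continuous $\varphi$, and the order is preserved under convergence in law [10]. By mollification, smooth $\varphi$ with bounded gradient suffice as well. The notation $\|\cdot\|$ stands for the Euclidean or spectral norm.

## 2. A stochastic version of the interlacing theorem

The argument of [4] rests on eigenvalue interlacing. This section provides the replacement needed when the matrices are estimated.

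Fix $N\ge0$, a diagonal matrix $\mathbf D\succ\mathbf 0$, and $\boldsymbol\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_d)$ with $\ell_1\ge\dots\ge\ell_d\ge0$. Let $\mathbf G\in\mathbb R^{d\times d}$ have density proportional to

$$|\det\mathbf G|^N\exp\Big(-\tfrac12\operatorname{Tr}(\mathbf G\mathbf G^T)-\tfrac12\operatorname{Tr}(\mathbf D\mathbf G\boldsymbol\Lambda\mathbf G^T)\Big).\tag{2.1}$$

Section 3 will show that this law governs the sample eigenvectors given the sample roots.

For a $q$-dimensional subspace $\mathcal H$, let $\eta_1(\mathcal H)\ge\dots\ge\eta_q(\mathcal H)$ be the eigenvalues of $\mathbf Y^T\mathbf D\mathbf Y$, where $\mathbf Y$ is an orthonormal basis of the random subspace $\mathbf G\mathcal H$. Define

$$\mathcal H^*=\operatorname{span}\{\mathbf e_{p+1},\dots,\mathbf e_d\},\qquad \mathbf K_s=-\boldsymbol\Lambda(\mathbf I+s\boldsymbol\Lambda)^{-1}\quad(s>0).$$

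We will move $\mathcal H$ to $\mathcal H^*$ along curves $e^{t\mathbf K}\mathcal H$, the continuous form of subspace iteration [8]. For a fixed $\mathbf G$, the eigenvalues can move in either direction. The following lemma computes their mean velocity.

**Lemma 2.1.** *Suppose that the diagonal entries of $\mathbf D$ are distinct, and fix $\mathcal H$ and $i\le q$. There are a random unit vector $\mathbf u\in\mathcal H$, a random vector $\mathbf w\in\mathcal H^\perp$ and a random scalar $\kappa$, with*

$$\|\mathbf w\|\le\|\mathbf D\|\|\mathbf G\|,\qquad 0\le\kappa\le1+\|\mathbf D\|\ell_1,$$

*such that the following holds for every $\mathbf K\in\mathbb R^{d\times d}$. The derivative $\dot\eta_i=\frac{d}{dt}\eta_i(e^{t\mathbf K}\mathcal H)|_{t=0}$ exists almost surely, and $\mathbb E|\dot\eta_i|\le C\|\mathbf K\|$ with $C$ independent of $\mathcal H$. Moreover, for every bounded Borel function $g$,*

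$$\mathbb E\big[g(\boldsymbol\eta)\dot\eta_i\big]=2\,\mathbb E\big[g(\boldsymbol\eta)\,\kappa\,(\mathbf w^T\mathbf K\mathbf u)(\mathbf w^T\mathbf K_{\eta_i}\mathbf u)\big],\qquad\boldsymbol\eta=\boldsymbol\eta(\mathcal H).\tag{2.2}$$

**Proof.** The subspace $\mathcal S=\mathbf G\mathcal H$ has a density on the Grassmannian. The discriminant of the compression of $\mathbf D$ to $\mathcal S$ is analytic in $\mathcal S$ and nonzero at coordinate subspaces. Hence the $\eta_j$ are almost surely distinct. Choose corresponding orthonormal eigenvectors $\mathbf y_1,\dots,\mathbf y_q\in\mathcal S$ as measurable functions of $\mathcal S$, and write

$$\mathbf G=\sum_{j=1}^q\mathbf y_j\mathbf x_j^T+\mathbf G_0,\qquad \mathbf x_j=\mathbf G^T\mathbf y_j,\qquad \mathbf G_0=(\mathbf I-\mathbf P_{\mathcal S})\mathbf G,$$

where $\mathbf P_{\mathcal S}$ is the orthogonal projector onto $\mathcal S$. Since $(\mathbf I-\mathbf P_{\mathcal S})\mathbf D\mathbf y_i=(\mathbf D-\eta_i\mathbf I)\mathbf y_i$, we may define

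$$\mathbf w=\mathbf G_0^T\mathbf D\mathbf y_i=\mathbf G^T(\mathbf D-\eta_i\mathbf I)\mathbf y_i.$$

The matrix $\mathbf G_0$ vanishes on $\mathcal H$, so $\mathbf w\in\mathcal H^\perp$. The bound on $\|\mathbf w\|$ is immediate.

Let $\mathbf u\in\mathcal H$ be a unit vector orthogonal to all $\mathbf x_j$ with $j\ne i$, chosen as a measurable function of those vectors. Put $\xi=\mathbf u^T\mathbf x_i$. Then $\mathbf G\mathbf u=\xi\mathbf y_i$. We have $\mathbf Ge^{t\mathbf K}\mathcal H=e^{t\mathbf G\mathbf K\mathbf G^{-1}}\mathcal S$, so differentiating a simple generalized eigenvalue gives

$$\dot\eta_i=2\mathbf y_i^T(\mathbf D-\eta_i\mathbf I)\mathbf G\mathbf K\mathbf G^{-1}\mathbf y_i=\frac{2\,\mathbf w^T\mathbf K\mathbf u}{\xi}.\tag{2.3}$$

Now condition on $\mathcal S$, $\mathbf G_0$ and $(\mathbf x_j)_{j\ne i}$. This fixes $\boldsymbol\eta$, $\mathbf u$ and $\mathbf w$, and it remains to find the law of $\xi$. In orthonormal bases adapted to $\mathcal H\oplus\mathcal H^\perp$ and $\mathcal S\oplus\mathcal S^\perp$, the second one beginning with $\mathbf y_1,\dots,\mathbf y_q$, the matrix $\mathbf G$ takes the form

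$$\begin{pmatrix}\mathbf F_{11}&\mathbf F_{12}\\ \mathbf 0&\mathbf F_{22}\end{pmatrix}.$$

Its $i$th row represents $\mathbf x_i$.

We use the linear Blaschke–Petkantschin formula [15, Theorem 7.2.1]. Up to a constant, it decomposes Lebesgue measure on $q$-tuples in $\mathbb R^d$ into the uniform measure on their span $\mathcal S$ and Lebesgue measure on $\mathcal S^q$ weighted by the $(d-q)$th power of the volume that they span. Given $\mathcal S$, the measure $d\mathbf G$ thus becomes

$$|\det\mathbf F_{11}|^p\,d\mathbf F_{11}\,d\mathbf F_{12}\,d\mathbf F_{22}.$$

Also, $|\det\mathbf G|=|\det\mathbf F_{11}||\det\mathbf F_{22}|$, and as a function of $\mathbf x_i$, $\det\mathbf F_{11}$ is a constant multiple of $\mathbf u^T\mathbf x_i$. Finally, $\mathbf y_j^T\mathbf D\mathbf y_k=0$ for $j\ne k$, so the exponent in (2.1) has no terms that couple different $\mathbf x_j$. The conditional density of $\mathbf x_i$ is therefore proportional to

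$$|\mathbf u^T\mathbf x|^{N+p}\exp\Big(-\tfrac12\mathbf x^T(\mathbf I+\eta_i\boldsymbol\Lambda)\mathbf x-\mathbf x^T\boldsymbol\Lambda\mathbf w\Big).$$

The Gaussian factor has mean $\mathbf K_{\eta_i}\mathbf w$ and covariance $(\mathbf I+\eta_i\boldsymbol\Lambda)^{-1}$. Consequently, $\xi$ has conditional density proportional to $|\xi|^{N+p}e^{-(\xi-\mu)^2/(2\sigma^2)}$, where

$$\mu=\mathbf w^T\mathbf K_{\eta_i}\mathbf u,\qquad\sigma^2=\mathbf u^T(\mathbf I+\eta_i\boldsymbol\Lambda)^{-1}\mathbf u\ge\frac1{1+\|\mathbf D\|\ell_1}.$$

The law of $|\xi|$ is that of $\sigma\chi_{N+p+1}$ reweighted by the nondecreasing function $x\mapsto\cosh(\mu x/\sigma^2)$. So the conditional mean of $1/|\xi|$ is at most $\sigma^{-1}\mathbb E[1/\chi_{N+p+1}]$, which is finite because $N+p\ge1$. Together with (2.3), this gives the bound on $\mathbb E|\dot\eta_i|$.

Given also $|\xi|$, the sign of $\xi$ has mean $\tanh(\mu|\xi|/\sigma^2)$. Since $0<\tanh(x)/x\le1$, the conditional mean of $1/\xi$ equals $\kappa\mu$ for some $\kappa\in[0,\sigma^{-2}]$. Substituting in (2.3) proves (2.2). □

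We can now show that $\mathcal H^*$ makes the eigenvalues as large as possible.

**Theorem 2.2.** *Let $\mathbf G$ have density (2.1).*

*(a) If $\mathcal H$ is spanned by $q$ coordinate vectors, then $\boldsymbol\eta(\mathcal H)\le_{\rm st}\boldsymbol\eta(\mathcal H^*)$.*

*(b) For every $q$-dimensional subspace $\mathcal H$ and every $i\le q$, $\eta_i(\mathcal H)\le_{\rm st}\eta_i(\mathcal H^*)$.*

**Proof.** The law of $\boldsymbol\eta(\mathcal H)$ is continuous in $(\mathbf D,\boldsymbol\Lambda,\mathcal H)$. We may thus assume that $\mathbf D$ has distinct diagonal entries and that $\ell_p>\ell_{p+1}$.

Along any curve $\mathcal H_t=e^{t\mathbf K}\mathcal H_0$, the eigenvalues are locally Lipschitz in $t$. For smooth $\varphi$ with bounded gradient, the integrability in Lemma 2.1 and Fubini's theorem give

$$\mathbb E\varphi(\boldsymbol\eta(\mathcal H_{t_2}))-\mathbb E\varphi(\boldsymbol\eta(\mathcal H_{t_1}))=\sum_{i=1}^q\int_{t_1}^{t_2}\mathbb E\Big[\partial_i\varphi(\boldsymbol\eta(\mathcal H_t))\,\tfrac{d}{dt}\eta_i(\mathcal H_t)\Big]dt.\tag{2.4}$$

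Each integrand is given by (2.2), applied at $\mathcal H_t$.

(a) Let $\mathcal H=\operatorname{span}\{\mathbf e_j:j\in J\}\ne\mathcal H^*$. Choose $a\in J$ and $b\notin J$ with $a\le p<b$, and consider

$$\mathcal H_t=\operatorname{span}\big(\{\mathbf e_j:j\in J\setminus\{a\}\}\cup\{\mathbf e_a+e^t\mathbf e_b\}\big).$$

This curve corresponds to $\mathbf K=\mathbf e_b\mathbf e_b^T$. If $\mathbf u\in\mathcal H_t$ and $\mathbf w\perp\mathcal H_t$, then $w_ju_j=0$ for $j\ne a,b$, and $w_au_a=-w_bu_b$. Hence, for every $s>0$,

$$(\mathbf w^T\mathbf K\mathbf u)(\mathbf w^T\mathbf K_s\mathbf u)=\Big(\frac{\ell_a}{1+s\ell_a}-\frac{\ell_b}{1+s\ell_b}\Big)(w_bu_b)^2\ge0.$$

So (2.4) is nonnegative for isotonic $\varphi$. Letting $t_1\to-\infty$ and $t_2\to\infty$ shows that replacing $a$ by $b$ in $J$ increases $\boldsymbol\eta$ stochastically. Finitely many such exchanges lead to $\mathcal H^*$.

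(b) By continuity, we may also assume that $\mathcal H\cap\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_p\}=\{\mathbf 0\}$. Here the curve will depend on the level being tested. Fix $s>0$ and let $\mathcal H_t=e^{t\mathbf K_s}\mathcal H$. The last $q$ diagonal entries of $\mathbf K_s$ are strictly larger than the first $p$, so $\mathcal H_t\to\mathcal H^*$ as $t\to\infty$.

Let $\varphi_\varepsilon$ be smooth, equal to $0$ on $(-\infty,s]$ and to $1$ on $[s+\varepsilon,\infty)$, with $0\le\varphi_\varepsilon'\le2/\varepsilon$. Whenever $\varphi_\varepsilon'(\eta_i)\ne0$, we have $\|\mathbf K_s-\mathbf K_{\eta_i}\|\le\ell_1^2\varepsilon$. The inequality $xy\ge-(x-y)^2/4$ then gives

$$(\mathbf w^T\mathbf K_s\mathbf u)(\mathbf w^T\mathbf K_{\eta_i}\mathbf u)\ge-\tfrac14\ell_1^4\varepsilon^2\|\mathbf w\|^2.$$

By (2.2), (2.4) and the bounds on $\kappa$ and $\mathbf w$,

$$\mathbb E\varphi_\varepsilon(\eta_i(\mathcal H_t))\ge\mathbb E\varphi_\varepsilon(\eta_i(\mathcal H))-C't\varepsilon\qquad(t\ge0),$$

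where $C'$ depends on neither $t$ nor $\varepsilon$. Letting first $\varepsilon\downarrow0$ and then $t\to\infty$, we obtain

$$\mathbb P(\eta_i(\mathcal H)>s)\le\limsup_{t\to\infty}\mathbb P(\eta_i(\mathcal H_t)>s)\le\mathbb P(\eta_i(\mathcal H^*)\ge s).$$

This holds for all $s>0$. Taking limits from the right in $s$ proves (b). □

## 3. Finite-sample optimality for (LDA-D)

### 3.1. Equivariant rules

In this subsection $n\ge d$ and $r\ge p$. Almost surely, $\widehat{\mathbf W}\succ\mathbf 0$ and the pair $(\widehat{\mathbf B},\widehat{\mathbf W})$ has $\min\{d,r\}$ nonzero roots, all distinct. Equivariant rules need only be defined on this invariant set. We begin by connecting the sampling model with (2.1).

**Lemma 3.1.** *Suppose that $(\mathbf B,\mathbf W)=(\boldsymbol\Gamma,\mathbf I)$. Then the data can be represented as*

$$(\widehat{\mathbf B},\widehat{\mathbf W})=(\mathbf G\boldsymbol\Lambda\mathbf G^T,\mathbf G\mathbf G^T),$$

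*where $\boldsymbol\Lambda$ is the diagonal matrix of sample roots and, given $\boldsymbol\Lambda$, the matrix $\mathbf G$ has density (2.1) with $\mathbf D=\boldsymbol\Gamma^{-1}$ and $N=n+r-d$.*

**Proof.** First let $\boldsymbol\Gamma=\mathbf I$. By the polar decomposition (see [13, Chapters 2–3]), a standard Gaussian $d\times(n+r)$ matrix can be represented as $\mathbf F\mathbf Q$ with independent factors. Here $\mathbf Q$ is uniform among matrices with orthonormal rows, and $\mathbf F\in\mathbb R^{d\times d}$ has density proportional to $|\det\mathbf F|^Ne^{-\operatorname{Tr}(\mathbf F\mathbf F^T)/2}$.

Split $\mathbf Q=(\mathbf Q_0,\mathbf Q_1)$ into $n$ and $r$ columns, so that $\widehat{\mathbf W}=\mathbf F\mathbf Q_0\mathbf Q_0^T\mathbf F^T$ and $\widehat{\mathbf B}=\mathbf F\mathbf Q_1\mathbf Q_1^T\mathbf F^T$. Write $\mathbf Q_0\mathbf Q_0^T=\mathbf O(\mathbf I+\boldsymbol\Lambda)^{-1}\mathbf O^T$ with $\mathbf O$ orthogonal. Then $\mathbf G=\mathbf F\mathbf O(\mathbf I+\boldsymbol\Lambda)^{-1/2}$ gives the stated representation. Given $\mathbf Q$, the matrix $\mathbf F\mathbf O$ has the same law as $\mathbf F$, which yields (2.1) with $\mathbf D=\mathbf I$.

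For general $\boldsymbol\Gamma$, reweight this construction by the likelihood ratio, which is a constant times $\exp\big(-\frac12\operatorname{Tr}((\boldsymbol\Gamma^{-1}-\mathbf I)\mathbf G\boldsymbol\Lambda\mathbf G^T)\big)$. □

Combining Lemma 3.1 with Theorem 2.2 gives the main result.

**Theorem 3.2.** *Consider model (1.1) with $n\ge d$ and $r\ge p$. The following hold for all $\mathbf B,\mathbf W\succ\mathbf 0$.*

*(a) For every nonrandomized equivariant rule $\delta$,*

$$\boldsymbol\rho(\widehat{\mathcal V})\le_{\rm st}\boldsymbol\rho(\delta)\qquad\text{and}\qquad f_D(\delta)\le_{\rm st}f_D(\widehat{\mathcal V}).$$

*(b) For every equivariant rule $\delta$, possibly randomized,*

$$\rho_i(\widehat{\mathcal V})\le_{\rm st}\rho_i(\delta)\quad(i=1,\dots,q)\qquad\text{and}\qquad\mathbb E\log f_D(\delta)\le\mathbb E\log f_D(\widehat{\mathcal V}).$$

**Proof.** The residual roots are unchanged when $(\mathbf B,\mathbf W,\mathcal V)$ is replaced by $(\mathbf A\mathbf B\mathbf A^T,\mathbf A\mathbf W\mathbf A^T,\mathbf A^{-T}\mathcal V)$. By equivariance, we may therefore assume that $(\mathbf B,\mathbf W)=(\boldsymbol\Gamma,\mathbf I)$.

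In the representation of Lemma 3.1, the rule selects $\mathbf G^{-T}\delta(\boldsymbol\Lambda,\mathbf I)$. The orthogonal complement of this subspace is $\mathbf G\mathcal H$, where $\mathcal H=\delta(\boldsymbol\Lambda,\mathbf I)^\perp$ is independent of $\mathbf G$ given $\boldsymbol\Lambda$. Thus

$$\rho_i(\delta)=1/\eta_{q+1-i}(\mathcal H).$$

The sample solution corresponds to $\mathcal H=\mathcal H^*$. Conditioning on $(\boldsymbol\Lambda,\mathcal H)$ and applying Theorem 2.2(b) proves the first claim of (b).

If $\delta$ is nonrandomized, then $\delta(\boldsymbol\Lambda,\mathbf I)$ is invariant under all diagonal sign matrices, because these fix the pair $(\boldsymbol\Lambda,\mathbf I)$. So $\mathcal H$ is a coordinate subspace, and Theorem 2.2(a) proves the first claim of (a). Both statements about $f_D$ follow from (1.2). □

The competing rule may be tailored to the true roots $\gamma_1,\dots,\gamma_d$, so even exact knowledge of them does not help an equivariant rule. When $p=1$, $f_D$ is Fisher's ratio, and part (a) covers every isotonic criterion.

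### 3.2. Arbitrary rules

We now drop equivariance and use the parameter set of the random-effects model, $\Theta=\{(\mathbf B,\mathbf W):\mathbf B\succeq\mathbf W\succ\mathbf 0\}$. A rule is *admissible* for a performance measure if no rule is at least as good on all of $\Theta$ and strictly better somewhere.

For $\tau>0$, let $\widehat{\mathcal V}_\tau$ be the *ridge solution*, spanned by $p$ leading generalized eigenvectors of $(\widehat{\mathbf B},\widehat{\mathbf W}+\tau\mathbf I)$, with ties broken measurably.

**Theorem 3.3.** *Consider model (1.1) with any $n,r\ge1$, and let $\tau>0$.*

*(a) Suppose that $\mathbf W^{-1}\sim\mathcal W_d(\nu,\tau^{-1}\mathbf I)$ with $\nu\ge d$, and that $\mathbf B=\mathbf W^{1/2}\mathbf C\mathbf W^{1/2}$. Here $\mathbf C\succ\mathbf 0$ is independent of $\mathbf W$, its law is invariant under orthogonal conjugation, and $\mathbb E\|\log\mathbf C\|<\infty$. Under this prior, $\widehat{\mathcal V}_\tau$ maximizes $\mathbb E\log f_D$ among all rules.*

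*(b) The rule $\widehat{\mathcal V}_\tau$ is admissible for $\mathbb E\log f_D$.*

**Proof.** (a) Write $\mathbf C=\mathbf O^T\boldsymbol\Gamma\mathbf O$ with $\mathbf O$ uniform on the orthogonal group and independent of $(\boldsymbol\Gamma,\mathbf W)$, and put $\mathbf F=\mathbf O\mathbf W^{-1/2}$. Then

$$\mathbf W^{-1}=\mathbf F^T\mathbf F,\qquad \mathbf B^{-1}=\mathbf F^T\boldsymbol\Gamma^{-1}\mathbf F.$$

The matrix $\mathbf F$ is independent of $\boldsymbol\Gamma$ and has density proportional to $|\det\mathbf F|^{\nu-d}e^{-\tau\operatorname{Tr}(\mathbf F\mathbf F^T)/2}$.

Factor $(\widehat{\mathbf B},\widehat{\mathbf W}+\tau\mathbf I)=(\mathbf A\boldsymbol\Lambda\mathbf A^T,\mathbf A\mathbf A^T)$, with $\boldsymbol\Lambda$ ordered and $\widehat{\mathcal V}_\tau^\perp=\mathbf A\mathcal H^*$. Given the data and $\boldsymbol\Gamma$, the matrix $\mathbf G=\mathbf F\mathbf A$ has density (2.1) with $\mathbf D=\boldsymbol\Gamma^{-1}$ and $N=n+r+\nu-d$. The residual roots of any subspace $\mathcal V$ are the reciprocals of the $\eta_i(\mathbf A^{-1}\mathcal V^\perp)$. By Theorem 2.2(b) and (1.2), $\widehat{\mathcal V}_\tau$ maximizes the conditional mean of $\log f_D$. Averaging proves (a).

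(b) In (a), let the $1/\gamma_k$ be the order statistics of independent uniform variables on $(0,1)$. This prior is concentrated on $\Theta$ and gives positive mass to each of its nonempty relatively open subsets.

For every rule, $\mathbb E\log f_D$ is continuous in $(\mathbf B,\mathbf W)$. Indeed, $\log f_D$ is jointly continuous in the subspace and the parameters, the Grassmannian is compact, and the law (1.1) is continuous in total variation. A rule dominating $\widehat{\mathcal V}_\tau$ would therefore have a strictly larger prior average, contradicting (a). □

Apart from the moment condition, the law of the population roots in (a) is arbitrary. For example, the prior may prescribe the rank of $\mathbf B-\mathbf W$.

For the unregularized solution, we adapt the priors of Kiefer and Schwartz [11] and a monotonicity argument of Anderson and Das Gupta [1]. The posterior probability of success then becomes an isotonic spectral criterion in the sense of [4].

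**Theorem 3.4.** *Consider model (1.1) with $n\ge d$, $r\ge p$ and $n+r\ge2d$. Fix $k\le q$ and $\omega>1$. If a rule $\delta$ satisfies*

$$\mathbb P(\rho_k(\delta)<\omega)\ge\mathbb P(\rho_k(\widehat{\mathcal V})<\omega)\qquad\text{for all }(\mathbf B,\mathbf W)\in\Theta,$$

*then $\delta=\widehat{\mathcal V}$ almost surely.*

**Proof.** Put $s=1/\omega$ and $i=q+1-k$. Choose $h>0$ such that $b_\pm=s\pm h$ lie in $(0,1)$, and let $\mathbf D=\operatorname{diag}(b_+\mathbf I_i,b_-\mathbf I_{d-i})$. Define a prior on $\Theta$ by

$$\mathbf W^{-1}=\mathbf I+\mathbf F^T\mathbf F,\qquad\mathbf B^{-1}=s\mathbf I+\mathbf F^T\mathbf D\mathbf F,$$

where $\mathbf F\in\mathbb R^{d\times d}$ has density proportional to $(\det\mathbf W)^{n/2}(\det\mathbf B)^{r/2}$. This function is at most a constant times $\det(\mathbf I+\mathbf F^T\mathbf F)^{-(n+r)/2}$, which is integrable for $n+r>2d-1$ [11]. So the prior is proper.

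The prior density cancels the determinants in the likelihood. Given the data, the rows of $\mathbf F$ are therefore independent centered Gaussian vectors. The first $i$ have covariance $\mathbf R_+$ and the others have covariance $\mathbf R_-$, where $\mathbf R_\pm=(\widehat{\mathbf W}+b_\pm\widehat{\mathbf B})^{-1}$.

Fix $\mathcal V$, and choose a basis $\mathbf H$ of $\mathcal V^\perp$ such that $\mathbf H^T\mathbf R_-\mathbf H=\mathbf I$ and $\mathbf H^T\mathbf R_+\mathbf H=\mathbf T=\operatorname{diag}(t_1,\dots,t_q)$, with $t_1\ge\dots\ge t_q$. We have $\rho_k(\mathcal V)<\omega$ exactly when the matrix

$$h^{-1}\mathbf H^T(\mathbf B^{-1}-s\mathbf W^{-1})\mathbf H=\mathbf T^{1/2}\mathbf Z_+^T\mathbf Z_+\mathbf T^{1/2}-\mathbf Z_-^T\mathbf Z_-$$

has at least $i$ positive eigenvalues. Here $\mathbf Z_+\in\mathbb R^{i\times q}$ and $\mathbf Z_-\in\mathbb R^{(d-i)\times q}$ are independent standard Gaussian matrices under the posterior.

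By the rotation invariance of $\mathbf Z_-$, we may replace the first term on the right by $\operatorname{diag}(\mathbf Z_+\mathbf T\mathbf Z_+^T,\mathbf 0)$. The lower diagonal block of $\mathbf Z_-^T\mathbf Z_-$, of order $q-i$, is positive definite, and its Schur complement has law $\mathcal W_i(p,\mathbf I)$. By additivity of inertia, the posterior probability of success is

$$\Psi(t_1,\dots,t_q)=\mathbb P(\mathbf X\mathbf X^T\prec\mathbf Z_+\mathbf T\mathbf Z_+^T),$$

where $\mathbf X\in\mathbb R^{i\times p}$ is standard Gaussian and independent of $\mathbf Z_+$.

The function $\Psi$ is strictly increasing in each variable. Indeed, increasing $t_j$ replaces $\mathbf M=\mathbf Z_+\mathbf T\mathbf Z_+^T\succ\mathbf 0$ by a different matrix $\mathbf M'\succeq\mathbf M$. The event grows, and it gains the nonempty open set of $\mathbf X$ with $\|\mathbf M'^{-1/2}\mathbf X\|<1<\|\mathbf M^{-1/2}\mathbf X\|$.

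By interlacing, $t_j$ is at most the $j$th root of $(\mathbf R_+,\mathbf R_-)$. These roots are the values of the strictly decreasing function $(1+b_-\ell)/(1+b_+\ell)$ at the sample roots, and the eigenspace of the $q$ largest is $\widehat{\mathcal V}^\perp$. Since $\ell_p>\ell_{p+1}$ almost surely, equality holds for all $j$ only when $\mathcal V=\widehat{\mathcal V}$.

Thus $\widehat{\mathcal V}$ is the unique Bayes rule up to null sets. The hypothesis makes $\delta$ Bayes as well. All the laws (1.1) have the same null sets, and the result follows. □

## 4. The trace formulation (LDA-T)

In view of [4], one might expect Theorem 3.2 to hold for every isotonic function of the retained roots. We show that it does not: an equivariant rule can gain by keeping the $(p+1)$th sample eigenvector in place of the $p$th.

**Theorem 4.1.** *Consider model (1.1) with $n\ge d$ and $2\le p<\min\{d,r\}$. Let $\mathcal G:\mathbb R_+^p\to\mathbb R$ be continuous, positively homogeneous of degree one, and strictly increasing in each variable on the closed orthant. Then there exist $\mathbf B\succ\mathbf W\succ\mathbf 0$ and a nonrandomized equivariant rule $\delta$ such that*

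$$\mathbb E\,\mathcal G(\boldsymbol\theta(\delta))>\mathbb E\,\mathcal G(\boldsymbol\theta(\widehat{\mathcal V})).$$

*In particular, this applies to $f_T$ and to $(\sum_i\theta_i^a)^{1/a}$ for every $0<a<\infty$.*

**Proof.** Take $(\mathbf B,\mathbf W)=(\boldsymbol\Gamma,\mathbf I)$, and note that $N=n+r-d>0$ in Lemma 3.1. For $j\in\{p,p+1\}$, let $\mathbf G^{(j)}$ consist of the columns $j,p+2,\dots,d$ of $\mathbf G$, and let $\mathcal V_j$ be the orthogonal complement of its range. Then $\mathcal V_{p+1}=\widehat{\mathcal V}$, while $\mathcal V_p$ is spanned by the sample eigenvectors with indices $1,\dots,p-1,p+1$.

We first show that $\mathcal V_p$ is better under (2.1) for small $\varepsilon>0$ and

$$\boldsymbol\Gamma=\operatorname{diag}(\varepsilon^{-3}\mathbf I_{p-1},\ \varepsilon^{-1},\ \varepsilon\mathbf I_q),\qquad\boldsymbol\Lambda=\operatorname{diag}(\varepsilon^{-2}\mathbf I_{p-1},\ 2,\ 1,\ \mathbf 0_{q-1}).\tag{4.1}$$

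*The limiting law.* Write $G_{kj}=X_{kj}(1+\ell_j/\gamma_k)^{-1/2}$. The law of $\mathbf X$ is the standard Gaussian law reweighted by $|\det\mathbf G|^N$. Partition the rows into groups of sizes $p-1,1,q$ and the columns into groups of sizes $p-1,2,q-1$. Up to entrywise factors tending to one, which equal one in the last column group,

$$\mathbf G=\begin{pmatrix}\mathbf X_{11}&\mathbf X_{12}&\mathbf X_{13}\\ \varepsilon^{1/2}\mathbf X_{21}&(x,\ y)&\mathbf X_{23}\\ \varepsilon^{3/2}\mathbf X_{31}&\varepsilon^{1/2}\mathbf X_{32}\operatorname{diag}(2^{-1/2},1)&\mathbf X_{33}\end{pmatrix}.$$

Let $\mathbf v\in\mathbb R^q$ be a unit vector orthogonal to the columns of $\mathbf X_{33}$, and put $(\zeta_1,\zeta_2)=\mathbf v^T\mathbf X_{32}$. Rotate the last $q$ rows so that the first of them is their combination with coefficients $\mathbf v$, and divide that row by $\varepsilon^{1/2}$. The resulting matrix has a block triangular limit, so

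$$\varepsilon^{-1/2}|\det\mathbf G|\longrightarrow|\det\mathbf X_{11}|\,\det(\mathbf X_{33}^T\mathbf X_{33})^{1/2}\,\big|x\zeta_2-y\zeta_1/\sqrt2\big|.$$

An empty determinant is read as one. For $\varepsilon\le1$, the left side is at most a constant times $\|\mathbf X\|^d$. By dominated convergence, the law of $\mathbf X$ converges in total variation.

Integrating out $\mathbf X_{32}$ shows that, in the limit, $(x,y)$, $\mathbf X_{12}$, $\mathbf X_{13}$, $\mathbf X_{23}$ and $\mathbf X_{33}$ are independent. The blocks $\mathbf X_{12}$ and $\mathbf X_{13}$ are standard Gaussian, and $(x,y)$ has density proportional to

$$(2x^2+y^2)^{N/2}e^{-(x^2+y^2)/2}.\tag{4.2}$$

*The limiting criterion.* For almost every $\mathbf X$, the matrix $\mathbf G^{(j)}$ converges to the matrix of full column rank

$$\begin{pmatrix}\mathbf Z\\ \mathbf M_z\end{pmatrix},\qquad\mathbf M_z=\begin{pmatrix}z&\mathbf X_{23}\\ \mathbf 0&\mathbf X_{33}\end{pmatrix}.$$

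Here $z=x$ for $j=p$ and $z=y$ for $j=p+1$, and $\mathbf Z\in\mathbb R^{(p-1)\times q}$ consists of one column of $\mathbf X_{12}$ followed by $\mathbf X_{13}$. The leading block of order $p-1$ of the projector onto $\mathcal V_j$ therefore converges to

$$\mathbf L_z=\mathbf I-\mathbf Z(\mathbf Z^T\mathbf Z+\mathbf M_z^T\mathbf M_z)^{-1}\mathbf Z^T=\big(\mathbf I+\mathbf Z(\mathbf M_z^T\mathbf M_z)^{-1}\mathbf Z^T\big)^{-1}.$$

Since $\varepsilon^3\boldsymbol\Gamma\to\operatorname{diag}(\mathbf I_{p-1},\mathbf 0)$, the bounded vector $\varepsilon^3\boldsymbol\theta(\mathcal V_j)$ converges to $(\boldsymbol\lambda(\mathbf L_z),0)$, where $\boldsymbol\lambda$ denotes the ordered eigenvalues.

For fixed $z\neq0$, let $\psi(z)=\mathbb E\,\mathcal G(\boldsymbol\lambda(\mathbf L_z),0)$ under the limiting law. By the rotation invariance of $\mathbf Z$, we may replace $\mathbf M_z^T\mathbf M_z$ in this expectation by the diagonal matrix of its eigenvalues. These are the nonzero eigenvalues of

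$$\mathbf M_z\mathbf M_z^T=z^2\mathbf e_1\mathbf e_1^T+\mathbf M_0\mathbf M_0^T,$$

so they are nondecreasing in $|z|$ and their sum is strictly increasing. After this replacement, $\mathbf L_z$ is nondecreasing in $|z|$ in the semidefinite order, and its trace is almost surely strictly increasing. Hence $\psi$ is a strictly increasing function of $|z|$.

*The comparison.* By homogeneity,

$$\varepsilon^3\,\mathbb E\big[\mathcal G(\boldsymbol\theta(\mathcal V_p))-\mathcal G(\boldsymbol\theta(\mathcal V_{p+1}))\big]\longrightarrow\mathbb E[\psi(x)-\psi(y)].$$

Symmetrizing (4.2) shows that the limit is a positive multiple of

$$\iint(\psi(x)-\psi(y))\Big[(2x^2+y^2)^{N/2}-(x^2+2y^2)^{N/2}\Big]e^{-(x^2+y^2)/2}\,dx\,dy.$$

Both differences have the sign of $|x|-|y|$, so the integral is positive.

Fix $\varepsilon$ small enough that $\mathcal V_p$ is strictly better at (4.1). Multiplying $\boldsymbol\Gamma$ and $\boldsymbol\Lambda$ by the same constant leaves (2.1) unchanged, so we can also arrange that $\boldsymbol\Gamma\succ\mathbf I$.

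The two conditional expectations are continuous in $\boldsymbol\Lambda$, so the strict inequality holds on a neighborhood $\mathcal O$ of the chosen $\boldsymbol\Lambda$. That matrix has rank $p+1\le r$. Hence $(\boldsymbol\Lambda,\mathbf I)$ lies in the support of (1.1), and the sample roots fall in $\mathcal O$ with positive probability. Let $\delta$ select $\mathcal V_p$ on this event and $\widehat{\mathcal V}$ otherwise. This rule is equivariant and has the required property. □

**Remark 4.2.** The rule in Theorem 4.1 is tailored to particular population roots, and its gain may be small. The theorem disproves uniform optimality for (LDA-T), but does not supply a uniformly better method.

Our results also leave three questions open. We do not prove minimaxity. We do not know whether the joint order in Theorem 3.2(a) extends to randomized rules. Finally, the model with fixed class means, in which $\widehat{\mathbf B}$ is noncentral Wishart, is not covered.
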